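\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AF}{\mathsf{AF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\Br}{\mathit{Br}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\limof}{\rightsquigarrow}

\title{The Largest Complete Fragments of Temporal Event-B under Henkin Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Largest Complete Fragments of Temporal Event-B}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Which temporal conditions on Event-B machines admit a complete calculus? This article answers the question for the modal $\mu$-calculus, hence for LTL, CTL and CTL$^*$, when a machine is interpreted in all (Henkin) models of its context. Fix a formula and let its letters stand for arbitrary state formulae. We prove that the set of machines satisfying it is recursively enumerable, $\Pi^0_2$-complete or $\Pi^1_1$-hard. We characterise the three cases and show that it is decidable which one applies. Thus, among the fragments defined by the temporal form of their formulae, there is a largest one with an effective complete calculus, and a largest one with a calculus that is complete relative to arithmetic. Neither calculus needs refinement or a restriction of non-determinism.
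\end{abstract}

\section{Introduction}

In Event-B \cite{abrial} an assertion about a single step of a machine is a formula of typed first-order logic. If it holds in all models of the context, with set types read in the sense of Henkin, then it has a proof. Liveness conditions concern whole traces, and one would like to know how much of this completeness they retain.

Hoang and Abrial gave derivation rules for several such conditions \cite{hoang}. Ferrarotti, Rivi\`ere, Schewe, Singh and A\"{\i}t Ameur collected them in a fragment $\square$LTL, for which they state a completeness theorem on sufficiently refined, tail-homogeneous machines \cite{source}. Schewe et al.\ added quantification over traces and dropped tail-homogeneity, but kept the appeal to refinement \cite{trebl}. The article \cite{source} closes by asking for a complete fragment of the branching time logic CTL(EB), and for a complete temporal extension of the Henkin-complete logic of non-deterministic Abstract State Machines (ASMs) \cite{asm}.

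Behind these questions lies a more basic one: which temporal conditions have a complete calculus at all? The answer is known for particular forms. In uninterpreted dynamic logic the valid termination assertions are recursively enumerable (r.e.), the valid partial correctness assertions are $\Pi^0_2$-complete, and validity in general is $\Pi^1_1$-complete. These results of Harel, Meyer and Pratt \cite{hmp} are the closest predecessors of ours; see also \cite{schmitt}. Over a fixed arithmetical structure, unbounded choice and fairness lead to $\Pi^1_1$-completeness \cite{apt,harel}. The relative completeness theorems for full LTL and CTL$^*$ \cite{mp91,kesten} allow fixed points in assertions, so they do not reduce verification to first-order logic. We know of no earlier classification of all formulae of a branching time logic.

Here we give such a classification for the modal $\mu$-calculus. For a formula $\varphi$ let $\Val(\varphi)$ be the set of machines, with state formulae chosen for the letters of $\varphi$, that satisfy $\varphi$ in all models of their contexts. Theorem~\ref{thm-main} shows that exactly one of the following holds, and that one can decide which.
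\begin{enumerate}
\item $\varphi$ can be written with least fixed points only. Then $\Val(\varphi)$ is r.e., and one first-order proof suffices for each machine in it.
\item $\varphi$ is not of the first kind, but it can be written with greatest fixed points on top of such formulae, and its truth passes from saturated structures to their elementary substructures. Then $\Val(\varphi)$ is $\Pi^0_2$-complete, and a computable sequence of first-order proofs suffices.
\item $\Val(\varphi)$ is $\Pi^1_1$-hard. Then no calculus with finite derivations is sound and complete, even if it may use all true sentences of arithmetic.
\end{enumerate}
For this semantics the result settles the question about CTL(EB). Invariance, existence and progress conditions belong to the second case, and so does $\AG\EF p$. Persistence and $\EG p$ belong to the third.

The choice of semantics matters. The article \cite{source} uses both the completeness of first-order logic and the fixed structure $\mathrm{HF}(A)$ of hereditarily finite sets. The theory of $\mathrm{HF}(A)$ is not r.e., so one of the two has to be given up. We keep completeness and therefore admit all models.

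The test for the first case is essentially that of K\"usters and Wilke \cite{kw}. For the second case we adapt the game with restarts by which Cavallari, Michalewski and Skrzypczak recognise the $G_\delta$ regular languages of binary trees \cite{cms}. That game suffices when machines only choose between finitely many events. It does not suffice when they choose values, because a non-standard value can give a state a new successor that is a limit of the old ones. Our main contribution is to show that one decidable inequality, which we call stability, accounts for all effects of such successors (Lemma~\ref{lem-key}).

\paragraph{Organisation of the Paper.}
Section~\ref{sec:logic} defines the logic, the relevant classes of formulae, and stability. Section~\ref{sec:fragments} presents the game, the derivation rules and the lower bounds, and combines them into the classification. Section~\ref{sec:conclusion} discusses the scope of the results.

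\section{The Logic $\mu$(EB)}\label{sec:logic}

The logic $\mu$(EB) is the modal $\mu$-calculus with state formulae of an Event-B machine in place of propositional letters.

\subsection{Event-B}

A \emph{context} adds finitely many symbols and axioms to a fixed many-sorted first-order background theory. This theory may be empty, or it may be the typed set theory of Event-B. We require that it is r.e., and that it has a model in which two sorts are $\Nat$, with its arithmetic, and the full power set of $\Nat$. We call this the \emph{standard model}.

Fix a finite set $P$ of letters and put $\Sigma=2^P$. A \emph{machine} $M$ consists of a context, state variables $\bar v$, a formula defining the initial states, finitely many events with first-order guards and before-after predicates, and a state formula for each letter in $P$. It is \emph{simple} if its events have no parameters and use only assignments $v:=E(\bar v)$.

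A \emph{system} $K$ is a set of states in which each state $v$ has a label $\lambda(v)\in\Sigma$ and a non-empty set $\suc(v)$ of successors. We also view $K$ as a first-order structure. Each model $\mathfrak A$ of the context of $M$ yields a system $K(M,\mathfrak A)$, whose states are the valuations of $\bar v$. As in the trivial extension of \cite{source}, a deadlocked state is its own successor. The system $K(M,\mathfrak A)$ is definable in $\mathfrak A$, uniformly in $\mathfrak A$. Hence, if $\mathfrak A^*$ is an $\omega$-saturated elementary extension of $\mathfrak A$, then $K(M,\mathfrak A^*)$ is one of $K(M,\mathfrak A)$.

The contexts in our lower bounds all contain the finitely axiomatisable theory $\mathrm{ACA}_0$ of numbers and sets \cite{simpson}. We call their models \emph{arithmetical}. In such a model the standard numbers form an initial segment, and primitive recursive relations have their true values on standard arguments. Hardness always refers to many-one reductions. We use the usual normal forms for the arithmetical and analytical hierarchies \cite{rogers}.

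\subsection{Branching Time Temporal Logic}

Formulae are built from $\mathbf{true}$, $\mathbf{false}$, letters, negated letters and variables by $\wedge$, $\vee$, $\EX$ (some successor), $\AX$ (all successors) and the fixed point operators $\mu$ and $\nu$. Negation is defined by duality. Formulae are closed unless we say otherwise, and equivalence means equivalence in all systems. CTL$^*$, which includes LTL and CTL, translates effectively into this logic \cite{dam}. As in \cite{source}, $\square$ and $\lozenge$ are the LTL operators, and an LTL formula is to hold on all traces.

We write $M\models\varphi$ if $\varphi$ holds in every initial state of $K(M,\mathfrak A)$ for every model $\mathfrak A$ of the context, and we put
\[ \Val(\varphi)=\{M \mid M\models\varphi\}. \]
A \emph{fragment} is a set of formulae $\varphi$. Like $\square$LTL, it restricts the temporal form and leaves the state formulae arbitrary. A formula $\theta$ without fixed points is \emph{modal}. It translates into a state formula, and $M\vdash\theta$ means that first-order logic derives from the context that all initial states satisfy this state formula. By G\"odel's completeness theorem, $M\vdash\theta$ iff $M\models\theta$.

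We identify $a\in\Sigma$ with the conjunction of literals describing it. For a finite set $\Phi$ of formulae put
\[ \nabla\Phi=\AX\bigvee\Phi\;\wedge\;\bigwedge_{\theta\in\Phi}\EX\theta . \]
The least solution of a finite system of positive equations can be written using no further fixed point operator than $\mu$. The same holds for greatest solutions and $\nu$.

A \emph{$\mu$-automaton} has a finite set $Q$ of states, a parity condition on $Q$, and a set $\Delta$ of transitions $(q,a,S)$ with $q\in Q$, $a\in\Sigma$ and $\emptyset\ne S\subseteq Q$. A \emph{cover} of $S$ at $v$ is a relation $R\subseteq\suc(v)\times S$ whose projections are all of $\suc(v)$ and all of $S$. In position $(v,q)$ of the acceptance game Eve chooses a transition $(q,\lambda(v),S)$ and a cover $R$ of $S$ at $v$, and Adam chooses the next position from $R$. Eve wins the infinite plays that satisfy the parity condition. The automaton \emph{accepts $v$ from $q$} if she has a winning strategy from $(v,q)$. We use three known facts.
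\begin{itemize}
\item Formulae and $\mu$-automata can be translated effectively into each other \cite{jw}; see also \cite{fv}.
\item Formulae are invariant under bisimulation, their satisfiability is decidable, and every satisfiable formula has a finite model \cite{se}.
\item In a game on a finite graph with an $\omega$-regular winning condition one player has a finite-memory winning strategy. The player and the strategy can be computed \cite{bl}.
\end{itemize}

\subsection{Guarantee and Recurrence Formulae}

We borrow two names from Manna and Pnueli \cite{mp90}. A \emph{guarantee formula} is a formula without $\nu$. A \emph{recurrence formula} results from a formula without $\mu$ by substituting guarantee formulae for letters that occur only positively.

For a guarantee formula $\alpha$ let $\alpha^{(m)}$ be the modal formula obtained by replacing, from the inside out, each $\mu X.\beta$ by the $m$-fold iterate of $\beta^{(m)}$ on $\mathbf{false}$. Then $\alpha^{(m)}$ implies $\alpha^{(m+1)}$, and both imply $\alpha$.

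We call a formula \emph{reflected} if it holds in a state $v$ of a system $K$ whenever it holds in $v$ in some $\omega$-saturated elementary extension of $K$. The following lemma collects standard consequences of compactness.

\begin{lemma}\label{lem-compact}
Let $\alpha$ be a guarantee formula and $\rho$ a recurrence formula.
\begin{enumerate}
\item In an $\omega$-saturated or finitely branching system a state satisfies $\alpha$ iff it satisfies some $\alpha^{(m)}$.
\item $M\models\alpha$ iff $M\vdash\alpha^{(m)}$ for some $m$.
\item $\alpha$ is reflected.
\item One can compute guarantee formulae $\rho_0,\rho_1,\dots$ whose conjunction is equivalent to $\rho$ in finitely branching systems.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Allow free variables, each interpreted by the union of an increasing chain of sets $U_m$, which in the saturated case must be definable. We show by induction that $\alpha$ defines the union of the sets defined by $\alpha^{(m)}$ from the $U_m$. The operators $\wedge$, $\vee$ and $\EX$ commute with increasing unions. So does $\AX$, by saturation or by finite branching. For $\mu X.\beta$ let $V_m$ be the set defined by $(\mu X.\beta)^{(m)}$ from the $U_m$. By induction $\beta$ maps $\bigcup_m V_m$ into $\bigcup_m V_{m+1}$, so this union contains the least fixed point. The converse inclusion follows from monotonicity.

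(2) Suppose no $\alpha^{(m)}$ is derivable. By compactness the context has an $\omega$-saturated model with an initial state that violates all $\alpha^{(m)}$. By (1) this state violates $\alpha$. The other direction is clear.

(3) This follows from (1), as each $\alpha^{(m)}$ is first-order.

(4) Write $\rho=\theta[\alpha_1,\dots,\alpha_k]$, where $\theta$ has no $\mu$ and the $\alpha_i$ replace fresh letters. By (1), $\theta$ is equivalent in finitely branching systems to the conjunction of the modal formulae $\neg((\neg\theta)^{(n)})$. These are positive in the fresh letters, so substituting the $\alpha_i$ gives guarantee formulae.\qed
\end{proof}

\subsection{Types and Limits}

From now on fix a formula $\varphi$ and a $\mu$-automaton $\mathcal A$ that accepts from $q_0$ exactly the states satisfying $\neg\varphi$. The \emph{type} $\tp(v)$ is the set of states from which $\mathcal A$ accepts $v$. Each type is definable by a formula, so the finite set $H$ of types that occur in some system is computable. Put $F=\{h\in H\mid q_0\notin h\}$. Then $v$ satisfies $\varphi$ iff $\tp(v)\in F$. Fix a finite system $D$ with a state $d_h$ of type $h$ for each $h\in H$. Fix also a $\mu$-automaton $\mathcal B$ with states $s_h$ such that $\mathcal B$ accepts $v$ from $s_h$ iff $\tp(v)=h$.

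We have $q\in\tp(v)$ iff there is a transition $(q,\lambda(v),S)$ such that the type of every successor of $v$ meets $S$ and every element of $S$ lies in the type of some successor. Hence there is a computable function $\delta$ with
\[ \tp(v)=\delta\big(\lambda(v),\{\tp(u)\mid u\in\suc(v)\}\big). \]
For every $a\in\Sigma$ and non-empty $S\subseteq H$ we have $\delta(a,S)\in H$, as one sees by adding a new state to $D$.

We use the usual syntactic preorder. Let $h\le g$ mean that $\kappa(h)\in F$ implies $\kappa(g)\in F$ for every composition $\kappa$ of zero or more maps $x\mapsto\delta(a,S\cup\{x\})$, where $a\in\Sigma$ and $S\subseteq H$. This preorder is computable, the maps are monotone for it, and $F$ is upward closed.

Next let the formulae $C_h$, for $h\in H$, be the greatest solution of
\begin{equation}\label{eq-closure}
C_h=\bigvee_{\delta(a,S)=h}\big(a\wedge\nabla\{C_g\mid g\in S\}\big).
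\end{equation}
Each $\neg C_h$ is a guarantee formula. Every state of type $h$ satisfies $C_h$, because the types themselves solve (\ref{eq-closure}). Let the modal formula $C_{h,n}$ be stage $n$ of the iteration of (\ref{eq-closure}) from $\mathbf{true}$.

\begin{lemma}\label{lem-types}
\begin{enumerate}
\item If $h_i\le g_i$ for $1\le i\le k$, where $k\ge1$, then $\delta(a,\{h_1,\dots,h_k\})\le\delta(a,\{g_1,\dots,g_k\})$.
\item In an $\omega$-saturated system a state that satisfies all $C_{h,n}$ satisfies $C_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) replace the $h_i$ by the $g_i$ one at a time.

For (2) let $U_h$ be the set of states satisfying all $C_{h,n}$, and let $v\in U_h$. The stages decrease and $H$ is finite, so there is one $S$ with $\delta(\lambda(v),S)=h$ such that $v$ satisfies $\nabla\{C_{g,n}\mid g\in S\}$ for all $n$. For the same reason each successor of $v$ lies in some $U_g$ with $g\in S$. By saturation each such $U_g$ contains a successor of $v$. So the $U_h$ form a post-fixed point of (\ref{eq-closure}).\qed
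\end{proof}

We call $g$ a \emph{limit} of $h$, written $g\limof h$, if some state of type $g$ satisfies $C_h$. This is a satisfiability question, hence decidable. Topological relations of this kind between types of binary trees are used in \cite{bp}. We call $\varphi$ \emph{stable} if
\begin{equation}\label{eq-stable}
\delta(a,S\cup\{g\})\le\delta(a,S)\qquad\text{whenever } a\in\Sigma,\ h\in S\subseteq H \text{ and } g\limof h .
\end{equation}
Informally, a successor that is a limit of one of its siblings never helps to satisfy $\varphi$. Stability is decidable.

Limits matter for verification, because they allow a machine to test whether a number is standard.

\begin{lemma}\label{lem-gadget}
Let $g\limof h$. There is a simple machine that has, for each number $n$ of an arithmetical model, a state $w_n$, given by terms in $n$, whose type is $h$ if $n$ is standard and $g$ otherwise.
\end{lemma}

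\begin{proof}
Take a finite system $G$ with a state $w$ of type $g$ that satisfies $C_h$. For each state $u$ of $G$ and each $k\in H$ with $u\models C_k$ choose $S(u,k)$ such that $\delta(\lambda(u),S(u,k))=k$ and $u\models\nabla\{C_l\mid l\in S(u,k)\}$.

The machine has the states of $D$, and states $(u,k,i,n)$ with label $\lambda(u)$, where $u\models C_k$ and $i\le n$ are numbers. If $i<n$, the successors of $(u,k,i,n)$ are all $(u',l,i+1,n)$ with $u'\in\suc(u)$, $l\in S(u,k)$ and $u'\models C_l$. If $i=n$, they are the $d_l$ with $l\in S(u,k)$. Coding the finite components by numerals, we need finitely many events without parameters. Put $w_n=(w,h,0,n)$.

If $n$ is standard, induction on $n-i$ shows that $(u,k,i,n)$ has type $k$. If $n$ is non-standard, then $i$ is standard in all states reachable from $w_n$, so $i<n$ holds there. The projection to the first component is then a bisimulation, and $w_n$ has type $g$.\qed
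\end{proof}

\section{The Largest Complete Fragments}\label{sec:fragments}

We shall see that there are just two obstacles to relative completeness. One is the failure of stability. The other is that $\varphi$ can express that something happens only finitely often, as persistence does. The second obstacle is detected by the following game $\mathcal G_\varphi$ between Builder and Opponent.

A position is a triple $(q,h,s)$ of a state of $\mathcal A$, a type, and a state of $\mathcal B$. Builder first chooses $h\in F$, and the play starts in $(q_0,h,s_h)$. A round from $(q,h,s)$ has two moves.
\begin{enumerate}
\item Builder chooses $a\in\Sigma$ and a non-empty set $Z$ of positions whose three projections $Z_1,Z_2,Z_3$ satisfy
\[ (q,a,Z_1)\in\Delta_{\mathcal A},\qquad h\le\delta(a,Z_2),\qquad (s,a,Z_3)\in\Delta_{\mathcal B}. \]
\item Opponent chooses $(q',h',s')\in Z$, and either continues from this position or \emph{restarts}, that is, continues from $(q',h',s_{h'})$.
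\end{enumerate}
Builder loses if no move is available. A play with infinitely many restarts is won by Builder iff its first components satisfy the parity condition of $\mathcal A$. An infinite play with finitely many restarts is won by Builder iff its third components satisfy the parity condition of $\mathcal B$.

The restart mechanism, and the way strategies are used in Lemmata~\ref{lem-opponent} and~\ref{lem-builder}, follow \cite{cms}. For our purposes it is essential that the middle condition is only an inequality, since this will allow us to apply (\ref{eq-stable}).

The winner of $\mathcal G_\varphi$ and a finite-memory winning strategy are computable. Fix such a strategy. A \emph{configuration} is a pair of a position and a memory state that occurs at the start of a round in some play following it.

\subsection{Sound Derivation Rules}

Given formulae $O_h$ for $h\in H$, a \emph{certificate} on a system assigns to each state $v$ a set $\beta(v)\subseteq H$ such that for every $h\in\beta(v)$:
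\begin{itemize}
\item $v$ satisfies $O_h$, and
\item there is a non-empty $S\subseteq H$ such that $h\le\delta(\lambda(v),S)$ and the relation $\{(u,g)\mid u\in\suc(v),\ g\in\beta(u)\cap S\}$ is a cover of $S$ at $v$.
\end{itemize}
Thus $\beta$ plays the role of an invariant, and the $O_h$ are the eventualities that remain to be shown.

\begin{lemma}\label{lem-opponent}
If Opponent wins $\mathcal G_\varphi$, then one can compute guarantee formulae $O_h$ such that:
\begin{enumerate}
\item every state of type $h$ satisfies $O_h$;
\item if $\beta$ is a certificate and $\beta(v)\cap F\neq\emptyset$, then $v$ satisfies $\varphi$.
\end{enumerate}
Moreover, $\varphi$ is equivalent to a recurrence formula.
\end{lemma}

The idea is to let $O_h$ say that a run of $\mathcal B$ from $s_h$ can force Opponent to restart once more. A certificate renews this promise after every restart.

\begin{proof}
For each configuration $c$, with third component $s$, take the equation
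\[ W_c=\bigvee_{(s,a,S)\in\Delta_{\mathcal B}}\big(a\wedge\nabla\{V(c,a,S,s')\mid s'\in S\}\big). \]
Here $V(c,a,S,s')$ is the conjunction of all $W_{c'}$ such that $c'$ has third component $s'$ and results from $c$ by a move $(a,Z)$ with $Z_3=S$ that Opponent's strategy answers without a restart. Let the $W_c$ be the least solution. Let $O_h$ be the conjunction of all $W_c$ for which $c$ has third component $s_h$.

(1) Let $c$ have third component $s$. Suppose that $\mathcal B$ accepts $v$ from $s$, but $v\not\models W_c$. Eve's winning strategy supplies a transition $(s,\lambda(v),S)$ and a cover $R$. As $v\not\models W_c$, some $(u,s')\in R$ has $u\not\models V(c,\lambda(v),S,s')$. So Builder has a move that leads without a restart to a configuration $c'$ with third component $s'$ and $u\not\models W_{c'}$. Let Adam choose $(u,s')$, and repeat the argument. We obtain a play that follows Opponent's strategy and has finitely many restarts. Its third components eventually follow Eve's winning strategy. So Builder wins this play, a contradiction.

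(2) Suppose that $h\in\beta(v)\cap F$ and that $\mathcal A$ accepts $v$ from $q_0$. Let Builder start with $h$. Along with the current configuration $c$, with position $(q,h,s)$, Builder keeps a state $v$ of the system such that:
\begin{itemize}
\item the pairs $(v,q)$ form a play following Eve's winning strategy for $\mathcal A$;
\item $h\in\beta(v)$ and $v\models W_c$.
\end{itemize}
This holds initially, as $v\models O_h$. Call the ordinal stage at which $v$ enters $W_c$ the rank of $(v,c)$.

Put $a=\lambda(v)$. Eve's strategy gives $(q,a,S_1)\in\Delta_{\mathcal A}$ with a cover $R_1$. The certificate gives $S_2$ with $h\le\delta(a,S_2)$ and a cover $R_2$. The equation for $W_c$ gives $(s,a,S_3)\in\Delta_{\mathcal B}$ with a cover $R_3$ such that, for $(u,s')\in R_3$, the state $u$ satisfies each conjunct of $V(c,a,S_3,s')$ with a smaller rank. Builder plays $a$ and
\[ Z=\{(q',h',s')\mid (u,q')\in R_1,\ (u,h')\in R_2,\ (u,s')\in R_3\text{ for some }u\}. \]
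As the $R_i$ are covers, we have $Z_i=S_i$, so the move is legal. When Opponent has chosen a triple, Builder replaces $v$ by a witness $u$ for that triple.

Let $c'$ be the new configuration. Without a restart, $u\models W_{c'}$ holds with a smaller rank. After a restart it holds because $h'\in\beta(u)$ gives $u\models O_{h'}$. So the conditions are maintained. Ranks cannot decrease forever, hence there are infinitely many restarts. The first components satisfy the parity condition of $\mathcal A$. So Builder wins, a contradiction.

Finally, by (1) the map $v\mapsto\{\tp(v)\}$ is a certificate. Together with (2) this shows that $\varphi$ is equivalent to $\bigvee_{h\in F}X_h$, where the $X_h$ are the greatest solution of
\[ X_h=O_h\wedge\bigvee_{h\le\delta(a,S)}\big(a\wedge\nabla\{X_g\mid g\in S\}\big). \]
This is a recurrence formula.\qed
\end{proof}

Assume for the rest of this subsection that Opponent wins. We want to replace the greatest fixed point by its finite stages. Put $N_g=\bigwedge\{\neg C_h\mid h\in H,\ g\not\limof h\}$. By the definition of limits every state of type $g$ satisfies $N_g$. Define guarantee formulae by
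\begin{align*}
E_{h,0}&=O_h\wedge N_h,\\
E_{h,n+1}&=E_{h,0}\wedge\bigvee_{\delta(a,S)=h}\big(a\wedge\nabla\{E_{g,n}\mid g\in S\}\big),\\
E_n&=\bigvee_{h\in F}E_{h,n}.
\end{align*}
Induction on $n$ shows that $E_{h,n+1}$ implies $E_{h,n}$, that $E_{h,n}$ implies $C_{h,n}$, and that every state of type $h$ satisfies $E_{h,n}$. In particular, $\varphi$ implies every $E_n$.

\begin{lemma}\label{lem-key}
Let Opponent win $\mathcal G_\varphi$, let $\varphi$ be stable, and let $K^*$ be an $\omega$-saturated elementary extension of $K$. If a state $v_0$ of $K$ satisfies all $E_n$ in $K^*$, then it satisfies $\varphi$ in $K$.
\end{lemma}

The difficulty is that a demand $\EX E_{g,n}$ may be met by different successors for different $n$. Saturation does not produce a common witness, since the $E_{g,n}$ are not first-order, and a witness would in any case have to lie in $K$. We therefore drop the demands that have no such witness. The conjuncts $N_g$ ensure that each dropped type is a limit of a type that is kept.

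\begin{proof}
For $v\in K$ let $\beta(v)$ be the set of all $h$ such that $v$ satisfies every $E_{h,n}$ in $K^*$. These formulae decrease with $n$ and $F$ is finite, so $\beta(v_0)$ meets $F$. By Lemma~\ref{lem-opponent} it suffices to show that $\beta$ is a certificate on $K$.

Let $h\in\beta(v)$ and $a=\lambda(v)$. By Lemma~\ref{lem-compact}(3), $v$ satisfies $O_h$ in $K$. By finiteness there is one set $S$ with $\delta(a,S)=h$ such that, in $K^*$,
\begin{equation}\label{eq-cover}
v\models\nabla\{E_{g,n}\mid g\in S\}\qquad\text{for all } n .
\end{equation}
Again by finiteness, $\beta(u)$ meets $S$ for every successor $u$ of $v$ in $K$. Let $S_0$ be the union of these sets $\beta(u)\cap S$. Then $\beta$ defines a cover of $S_0$ at $v$ in $K$, and it remains to show that $h\le\delta(a,S_0)$.

Let $g\in S$. By (\ref{eq-cover}) some successor of $v$ satisfies $N_g$ in $K^*$, hence it satisfies some $N_g^{(m)}$ by Lemma~\ref{lem-compact}(1). As $K$ is an elementary substructure, some successor $u\in K$ of $v$ satisfies $N_g^{(m)}$, and therefore $N_g$, in $K^*$. Choose $k\in\beta(u)\cap S\subseteq S_0$. In $K^*$ the state $u$ satisfies all $E_{k,n}$, hence all $C_{k,n}$, hence $C_k$ by Lemma~\ref{lem-types}(2). So $\neg C_k$ is not a conjunct of $N_g$, which means $g\limof k$.

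Thus every element of $S$ is a limit of an element of $S_0$. Adding the elements of $S\setminus S_0$ to $S_0$ one at a time and applying (\ref{eq-stable}), we get $h=\delta(a,S)\le\delta(a,S_0)$.\qed
\end{proof}

\begin{lemma}\label{lem-rule}
If Opponent wins $\mathcal G_\varphi$ and $\varphi$ is stable, then $\varphi$ is reflected, and the derivation rule
\[ \mathrm{REC}:\quad\frac{\text{for every $n$ there is an $m$ with } M\vdash E_n^{(m)}}{M\vdash\varphi} \]
is sound and complete for $\varphi$. In particular, $\Val(\varphi)$ is $\Pi^0_2$.
\end{lemma}

\begin{proof}
As $\varphi$ implies all $E_n$, Lemma~\ref{lem-key} shows that $\varphi$ is reflected. By Lemma~\ref{lem-compact}(2) the antecedent says that $M\models E_n$ for all $n$, which follows from $M\models\varphi$.

Conversely, assume the antecedent. Let $\mathfrak A$ be a model of the context and $v_0$ an initial state of $K(M,\mathfrak A)$. An $\omega$-saturated elementary extension $\mathfrak A^*$ is again a model of the context, and $v_0$ is initial in $K(M,\mathfrak A^*)$. So $v_0$ satisfies all $E_n$ there. By Lemma~\ref{lem-key} it satisfies $\varphi$ in $K(M,\mathfrak A)$.\qed
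\end{proof}

The antecedent of REC is a single $\Pi^0_2$ sentence of arithmetic. It says that a search for first-order proofs succeeds for every $n$. If $\varphi$ is equivalent to a guarantee formula $\alpha$, then by Lemma~\ref{lem-compact}(2) already the rule
\[ \mathrm{GUAR}:\quad\frac{M\vdash\alpha^{(m)}}{M\vdash\varphi} \]
is sound and complete for $\varphi$.

\subsection{Incompleteness}

We now show that the conditions for the two rules cannot be weakened. The machines in this subsection have one initial state in each model.

\begin{lemma}\label{lem-guarantee}
If there are $g\in F$ and $h\notin F$ with $g\limof h$, then $\Val(\varphi)$ is $\Pi^0_2$-hard, even for simple machines. Otherwise $\varphi$ is equivalent to the guarantee formula $\bigwedge_{h\in H\setminus F}\neg C_h$.
\end{lemma}

\begin{proof}
Let $R$ be primitive recursive such that $\{e\mid\forall x\exists y\,R(e,x,y)\}$ is $\Pi^0_2$-complete. Let $M_e$ be the machine of Lemma~\ref{lem-gadget} with a new number constant $b$, the axiom $\forall y\,\neg R(e,b,y)$ and the initial state $w_b$. It violates $\varphi$ exactly in the models in which $b$ is standard. If there is such a model, then $\exists x\forall y\,\neg R(e,x,y)$ is true. Conversely, a witness for this sentence is a suitable value of $b$ in the standard model. So $M_e\models\varphi$ iff $\forall x\exists y\,R(e,x,y)$.

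If there are no such $g$ and $h$, then $\varphi$ implies $\neg C_h$ for all $h\notin F$. Conversely, a state that violates $\varphi$ has a type $h\notin F$ and satisfies $C_h$.\qed
\end{proof}

\begin{lemma}\label{lem-builder}
If Builder wins $\mathcal G_\varphi$, then there is a simple machine with a set constant $\Br$ that satisfies $\varphi$ in an arithmetical model iff $\Br$ contains only finitely many standard numbers. Moreover, $\varphi$ is not equivalent to a recurrence formula.
\end{lemma}

\begin{proof}
Let $c_0$ be the initial configuration of Builder's strategy, and let $(a_c,Z_c)$ be the move in configuration $c$. For $Y\subseteq\Nat$ define a system $K_Y$ with states $(c,i)$, where $i\in\Nat$, and root $(c_0,0)$. The state $(c,i)$ has label $a_c$. For each $z\in Z_c$ it has a successor $(c',i+1)$, where $c'$ results when Opponent chooses $z$ and restarts iff $i+1\in Y$. Thus the paths from the root come from plays that follow Builder's strategy.

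Let $Y$ be infinite. The first components of the moves give Eve a strategy for $\mathcal A$ from the root and $q_0$. All corresponding plays of $\mathcal G_\varphi$ have infinitely many restarts, so her strategy wins. Hence the root violates $\varphi$.

Let $Y$ be finite, and put $k=\max(Y\cup\{0\})$. In each reachable state $(c,k)$ the position of $c$ has the form $(q,h,s_h)$, and no restart follows. So the third components give Eve a winning strategy for $\mathcal B$ from $s_h$, and $(c,k)$ has type $h$. Now use downward induction on $i\le k$, the middle condition on Builder's moves, and Lemma~\ref{lem-types}(1). They show that $h\le\tp(c,i)$ for every reachable $(c,i)$ with $i\le k$, where $h$ is the second component of $c$. At the root we have $h\in F$, so the root satisfies $\varphi$.

Replacing the test $i+1\in Y$ by the guard $i+1\in\Br$ defines a simple machine. Its counter $i$ is standard in all reachable states. So its reachable part is that of $K_{\Br\cap\Nat}$, which proves the first claim.

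The systems $K_Y$ are finitely branching, and the truth of a modal formula at the root depends on finitely many bits of $Y$. If $\varphi$ were equivalent to a recurrence formula, then by Lemma~\ref{lem-compact}(1,4) the finite sets $Y$ would form a $G_\delta$ subset of Cantor space. They form a countable dense set, so this contradicts Baire's theorem.\qed
\end{proof}

\begin{lemma}\label{lem-unstable}
If $\varphi$ is not stable, then there is a machine that satisfies $\varphi$ in an arithmetical model iff the model has a non-standard number. Moreover, $\varphi$ is not reflected.
\end{lemma}

\begin{proof}
There are $a$, $h\in S$, $g\limof h$ and $\kappa=\kappa_r\circ\dots\circ\kappa_1$, with $\kappa_j(x)=\delta(a_j,S_j\cup\{x\})$, such that
\[ \kappa(\delta(a,S\cup\{g\}))\in F\qquad\text{and}\qquad\kappa(\delta(a,S))\notin F . \]
Add states $x_0,\dots,x_r$ to the machine of Lemma~\ref{lem-gadget}, and make $x_r$ initial. For $j\ge1$ the state $x_j$ has label $a_j$, and its successors are $x_{j-1}$ and the $d_l$ with $l\in S_j$. The state $x_0$ has label $a$. Its successors are the $d_l$ with $l\in S$ and, by an event with parameter $n$, all $w_n$.

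If all numbers are standard, the set of types of the successors of $x_0$ is $S$. Otherwise it is $S\cup\{g\}$. As $\tp(x_r)=\kappa(\tp(x_0))$, the first claim follows. For the second, compare the standard model with an $\omega$-saturated elementary extension, which has non-standard numbers.\qed
\end{proof}

\begin{lemma}\label{lem-hard}
If Builder wins $\mathcal G_\varphi$ or $\varphi$ is not stable, then $\Val(\varphi)$ is $\Pi^1_1$-hard. In the former case this holds even for simple machines.
\end{lemma}

\begin{proof}
Take uniformly primitive recursive trees $T_e\subseteq\Nat^{<\omega}$ such that the set of all $e$ with well-founded $T_e$ is $\Pi^1_1$-complete. Let the context $\Gamma_e$ say that $\Br$ is an unbounded set of codes of nodes of $T_e$, any two of which are comparable in the prefix order.

If $T_e$ has an infinite branch, then its nodes interpret $\Br$ in the standard model. In this model $\Br\cap\Nat$ is infinite and all numbers are standard. If $T_e$ is well-founded, then $\Br\cap\Nat$ is finite in every model of $\Gamma_e$. As $\Br$ is unbounded, every such model has a non-standard number.

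Hence the machine of Lemma~\ref{lem-builder} or of Lemma~\ref{lem-unstable}, with the context $\Gamma_e$, lies in $\Val(\varphi)$ iff $T_e$ is well-founded.\qed
\end{proof}

\subsection{Completeness}

The upper and lower bounds now fit together.

\begin{theorem}\label{thm-main}
Let $\varphi$ be a formula of the modal $\mu$-calculus, and let $\Val(\varphi)$ be the set of machines that satisfy $\varphi$ in all models of their contexts.
\begin{enumerate}
\item If $\varphi$ is equivalent to a guarantee formula, then $\Val(\varphi)$ is r.e., and {\rm GUAR} is sound and complete for $\varphi$.
\item If $\varphi$ is reflected and equivalent to a recurrence formula, but not to a guarantee formula, then $\Val(\varphi)$ is $\Pi^0_2$-complete, and {\rm REC} is sound and complete for $\varphi$.
\item In all other cases $\Val(\varphi)$ is $\Pi^1_1$-hard.
\end{enumerate}
It is decidable which case applies, and the rules can be computed from $\varphi$.
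\end{theorem}

\begin{proof}
If Opponent wins $\mathcal G_\varphi$ and $\varphi$ is stable, then by Lemmata~\ref{lem-opponent} and~\ref{lem-rule} the formula $\varphi$ is reflected and equivalent to a recurrence formula. The converse holds by Lemmata~\ref{lem-builder} and~\ref{lem-unstable}. Guarantee formulae are reflected recurrence formulae. So case~3 applies iff Builder wins or stability fails. This is decidable, and Lemma~\ref{lem-hard} gives the hardness.

The claim in case~1 is Lemma~\ref{lem-compact}(2). As no r.e.\ set is $\Pi^0_2$-hard, Lemma~\ref{lem-guarantee} shows that case~1 applies iff no type in $F$ is a limit of a type outside $F$. This is decidable, and that lemma supplies the guarantee formula. In case~2 it gives $\Pi^0_2$-hardness, and Lemma~\ref{lem-rule} gives the rule and the upper bound.\qed
\end{proof}

Consider calculi with finite derivations of judgements $M\vdash\varphi$. Call such a calculus \emph{effective} if the correctness of derivations is decidable. Call it \emph{arithmetical} if correctness is decidable with an oracle for the first-order theory of $\Nat$, or equivalently of $\mathrm{HF}(A)$ for a finite set $A$.

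\begin{corollary}\label{cor-calculi}
A fragment of $\mu${\rm(EB)} has a sound and complete effective calculus iff all its formulae belong to case~1. It has a sound and complete arithmetical calculus iff all its formulae belong to case~1 or~2. The latter equivalence remains true if calculi may also infer $M\vdash\varphi$ from $M'\vdash\varphi$ whenever $M'$ refines $M$, for any $\Sigma^1_1$ refinement relation.
\end{corollary}

\begin{proof}
The rules GUAR and REC are uniform in $\varphi$ and provide the two calculi. Derivability in an effective calculus is r.e. The theory of $\Nat$ is $\Delta^1_1$, and $\Sigma^1_1$ is closed under conjunction, disjunction and number quantification. So derivability in an arithmetical calculus is $\Sigma^1_1$, also with the refinement rule. No $\Pi^1_1$-hard set is $\Sigma^1_1$.\qed
\end{proof}

Intersecting with CTL or CTL$^*$ gives the largest complete fragments of these logics. We can also separate the two sources of non-determinism discussed in \cite{source}, the choice of an event and the choice of a value. Reflection is needed only because of the second.

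\begin{corollary}\label{cor-simple}
Restricted to simple machines, $\Val(\varphi)$ is r.e.\ if $\varphi$ is equivalent to a guarantee formula. It is $\Pi^0_2$-complete if $\varphi$ is equivalent to a recurrence formula but not to a guarantee formula, and $\Pi^1_1$-hard otherwise. These cases are decidable as well.
\end{corollary}

\begin{proof}
Simple machines yield finitely branching systems, so Lemma~\ref{lem-compact}(2,4) gives the upper bounds. By Lemmata~\ref{lem-opponent} and~\ref{lem-builder}, $\varphi$ is equivalent to a recurrence formula iff Opponent wins. Now apply Lemmata~\ref{lem-guarantee} and~\ref{lem-hard}.\qed
\end{proof}

For linear time the criterion takes a familiar form.

\begin{corollary}\label{cor-ltl}
Let $\varphi$ be an LTL formula, defining the set $L\subseteq\Sigma^\omega$. Then $\Val(\varphi)$ is r.e.\ if $L$ is open, $\Pi^0_2$-complete if $L$ is $G_\delta$ but not open, and $\Pi^1_1$-complete otherwise.
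\end{corollary}

\begin{proof}
View infinite words as systems. By Lemma~\ref{lem-compact}, guarantee formulae define open sets of words and recurrence formulae define $G_\delta$ sets. With Theorem~\ref{thm-main} this gives the lower bounds.

For a deterministic finite automaton, a least fixed point using $\AX$ expresses that its run on every trace visits accepting states at least $n$ times. If $L$ is open, apply this with $n=1$ to an automaton for the finite words all of whose extensions lie in $L$. So $\varphi$ is equivalent to a guarantee formula. If $L$ is $G_\delta$, it is recognised by a deterministic B\"uchi automaton \cite{landweber}. Then $\varphi$ is equivalent to a computable conjunction of guarantee formulae, and $\Val(\varphi)$ is $\Pi^0_2$. In any case a violating trace lies in a countable elementary submodel, so the complement of $\Val(\varphi)$ is $\Sigma^1_1$.\qed
\end{proof}

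The following table classifies some common conditions.
\begin{center}
\begin{tabular}{c@{\quad}l@{\quad}l}
case & linear time & branching time\\ \hline
1 & $\lozenge p$,\ \ $p\,\mathcal U\,q$ & $\AF p$,\ \ $\EF p$\\
2 & $\square p$,\ \ $\square\lozenge p$,\ \ $\square(p\rightarrow\lozenge q)$ & $\AG\EF p$,\ \ $\AG(p\rightarrow\EF q)$\\
3 & $\lozenge\square p$,\ \ $\square\lozenge p\rightarrow\lozenge q$ & $\EF\AG p$,\ \ $\AF\AG p$,\ \ $\EX\AG p$,\ \ $\EG p$
\end{tabular}
\end{center}
The left column follows from Corollary~\ref{cor-ltl}. For a guarantee formula $\alpha$ the formula $\AG\alpha$ is the conjunction of all $\mathsf{AX}^n\alpha$, and the two examples in the second row do not define open sets of words. On words, $\EF\AG p$ and $\AF\AG p$ mean $\lozenge\square p$. The last two formulae are recurrence formulae, but are not reflected. To see this, take a $p$-state whose successors start deterministic paths that stay in $p$ for exactly $0,1,2,\dots$ steps.

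For the existence condition we recover a variant. By Lemma~\ref{lem-compact}(2), $M\models\square\lozenge p$ holds iff for each $n$ there is an $m$ such that every trace provably meets $p$ between times $n$ and $n+m$. A proof search computes such an $m$ from $n$. Set this deadline initially and after each visit to $p$. The time remaining until the deadline is then a variant with standard values.

For persistence, tail-homogeneity does not help. A machine satisfying $\lozenge\square p$ is tail-homogeneous for $p$ and $\neg p$ in the sense of \cite{source}. So a sound calculus that is complete for tail-homogeneous machines is complete for persistence. By Corollary~\ref{cor-calculi}, an arithmetical calculus with refinement can achieve this in our semantics only if its refinement relation is not $\Sigma^1_1$.

One might expect the formulae of case~2 to be countable conjunctions of guarantee formulae. This fails even in CTL, so Lemma~\ref{lem-key} cannot be strengthened to an equivalence of $\varphi$ with $\bigwedge_n E_n$.

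\begin{example}
Let $J=\AX(q\vee\AG p)$ and $\gamma=\AX(\neg q\vee\neg J)$, and consider the weak until formula
\[ \chi=\nu X.\;\neg q\;\vee\;(J\wedge\gamma)\;\vee\;\big(\EX(q\wedge J\wedge\gamma)\wedge\AX X\big). \]
As $\gamma$ is a guarantee formula, $\chi$ is a recurrence formula. It is also reflected. First, $J\wedge\gamma$ is reflected, since $J$ is a conjunction of modal formulae. Now let $v\in K$ satisfy the third disjunct, with $\chi$ for $X$, in an $\omega$-saturated elementary extension $K^*$. By Lemma~\ref{lem-compact}(1) and elementarity, some successor $u\in K$ satisfies $q\wedge\gamma$ in $K^*$. There $u$ satisfies $\chi$, and $q\wedge\gamma$ excludes the first and third disjuncts. So $u$ satisfies $J\wedge\gamma$. Hence the states of $K$ that satisfy $\chi$ in $K^*$ form a post-fixed point in $K$.

Next let $K$ have states $u_n$ and $t_n$ for $n\in\Nat$. Let $q$ hold exactly in the $u_n$, and $p$ exactly in the $t_n$ with $n>0$. The edges are $u_n\to u_m$, $u_n\to t_n$, $t_{n+1}\to t_n$ and $t_0\to t_0$. Obtain $K'$ by adding a path $t'_0\to t'_1\to\cdots$ labelled $\{p\}$, a state $u'$ labelled $\{q\}$, and edges $u_n\to u'$, $u'\to u_n$ and $u'\to t'_0$. Then $\chi$ holds in $u_0$ in $K'$, but not in $K$.

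Fix a non-principal ultrafilter on $\Nat$. Extend $U\subseteq K$ to $\hat U\subseteq K'$ by adding $u'$ if $u_n\in U$ for almost all $n$, and $t'_k$ if $t_{n-k}\in U$ for almost all $n$. This map respects letters and Boolean operations, and it satisfies $\widehat{\EX U}\subseteq\EX\hat U$ and $\widehat{\AX U}\subseteq\AX\hat U$. By induction, every formula without $\mu$ that holds in $u_0$ in $K$ also holds there in $K'$. So every guarantee formula implied by $\chi$ holds in $u_0$ in $K$, although $\chi$ does not.
\end{example}

Finally, case~3 contains more than one degree of unsolvability.

\begin{proposition}\label{prop-eg}
$\Val(\EG p)$ is $\Pi^1_2$-complete.
\end{proposition}

\begin{proof}
A failure of $\EG p$ passes to a countable elementary submodel containing the initial state. So it suffices that every countable model has a $p$-path from each initial state, which is a $\Pi^1_2$ condition.

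For hardness take trees $T_e^Y$ such that the set of all $e$ for which every $T^Y_e$ with $Y\subseteq\Nat$ has an infinite branch is $\Pi^1_2$-complete. We may assume that $\sigma\in T^Y_e$ is primitive recursive in $e$, $\sigma$ and the first $|\sigma|$ bits of $Y$. Let $M_e$ have a set constant $Y$, start with the empty sequence $\sigma$, and append an arbitrary number in each step. Let $p$ say $\sigma\in T^Y_e$. In an arithmetical model the standard sequences satisfying $p$ form the tree $T_e^{Y\cap\Nat}$. So $M_e\models\EG p$ if all these trees have infinite branches. Otherwise the standard model with a suitable $Y$ refutes $\EG p$.\qed
\end{proof}

Derivability with the $\omega$-rule from an r.e.\ set of axioms and finitary rules is $\Pi^1_1$. Hence even such an infinitary calculus cannot be sound and complete for all of CTL(EB).

\section{Conclusion}\label{sec:conclusion}

We determined which formulae of the modal $\mu$-calculus admit a complete calculus for Event-B machines under Henkin semantics, outright and relative to arithmetic. Both fragments are decidable. Relative completeness fails exactly when a formula can express that a set has finitely many standard elements, or that the model has a non-standard number.

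The upper bounds use only that states and steps are first-order definable in the models of an r.e.\ theory. The lower bounds use only finite control, counters, constants and the choice of a number. The classification therefore carries over to any state-based method with these features. This includes non-deterministic ASMs, provided their states are represented by elements of Henkin sorts.

Two limitations should be kept in mind. First, validity in all models is stronger than validity in the standard model. A machine that counts down from an arbitrary number does not terminate in all models. Our rules are sound for the standard model whenever it satisfies the context, but we make no claim of completeness for that model. Second, we have not classified the degrees within case~3. By Corollary~\ref{cor-ltl} and Proposition~\ref{prop-eg}, both $\Pi^1_1$-complete and $\Pi^1_2$-complete sets occur. We leave open whether there are others, and whether the boundary between them is decidable.

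\end{document}
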